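\documentclass[11pt]{article}
\usepackage{a4,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sg}{\widetilde{\nabla}}
\DeclareMathOperator{\fix}{Fix}
\DeclareMathOperator{\dist}{dist}

\title{Fixed-Point Delayed Subgradient Methods for Nonexpansive Operators: An Exact Criterion on the Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the fixed-point delayed subgradient method for minimizing a convex function over the fixed points of an operator, and ask which delays it tolerates when the operator is nonexpansive but not firmly so. No nonzero periodic sequence of delays is tolerated. For bounded random delays, either independent or caused by reusing each subgradient a random number of times, we find an exact criterion. Bounded runs converge almost surely for every nonexpansive operator and every strictly convex objective if and only if the law of the delay satisfies a convexity condition, which is a finite linear program. Otherwise the iterates can stay away from the feasible set forever, even for a smooth strongly convex objective. The critical probability that a subgradient is stale is exactly $1/3$, and it is $1/(2m+1)$ for a network of $m$ workers. Finally, we show that refreshing the subgradient by a coin flip gives an error linear in the mean reuse length, whereas cyclic reuse can give a quadratic error even for a firmly nonexpansive operator.

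\medskip
\textbf{Key words:} Convex Optimization, Fixed Point, Hybrid Steepest Descent, Nonexpansive Operator, Random Delay, Subgradient Method.

\textbf{MSC Classification:} 47H09; 47J25; 62L20; 90C25.
\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{pb}
\begin{array}{ll}
\text{minimize} & f(x)\\
\text{subject to} & x\in\fix(T),
\end{array}
\end{equation}
where $f:\R^d\to\R$ is convex and $T:\R^d\to\R^d$ is nonexpansive. We assume that (\ref{pb}) has a solution $x^*$ and write $f^*:=f(x^*)$.

In 2001, Yamada \cite{Y} proposed the \emph{hybrid steepest descent method}
\[
x_{n+1}=Tx_n-\alpha_n\nabla f(Tx_n).
\]
For smooth strongly convex $f$ and suitable diminishing step sizes, it converges for every nonexpansive $T$. In 2016, Iiduka \cite{I} developed subgradient versions for nonsmooth objectives and for networks of workers.

In 2026, Pankoon, Nimana and Cho \cite{PNC} allowed old subgradients to be used. Their \emph{fixed-point delayed subgradient method} (FDSM) is
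\begin{equation}\label{fdsm}
\begin{cases}
x_0=x_{-1}=\dots=x_{-\tau}\in\R^d,\\
x_{n+1}=Tx_n-\alpha_n\sg f(Tx_{n-\tau_n}),
\end{cases}
\end{equation}
with delays $\tau_n\in\{0,\dots,\tau\}$. Their main example is the cyclic rule $\tau_n=n\bmod(\tau+1)$, which needs one new subgradient per $\tau+1$ iterations. They prove that, for strictly convex $f$ and arbitrary bounded delays, every bounded run converges to $x^*$. Their operator, however, must be \emph{firmly} nonexpansive, a hypothesis which they attribute to the needs of the proof. Delays have also been studied for fixed-point iterations themselves \cite{HY,HC,NT}. There the stale quantity is the operator value, and no objective selects among the fixed points.

We ask what happens between these two theorems: \emph{which delays does the FDSM tolerate on Yamada's class of all nonexpansive operators?} Some restriction is needed. If $Tx=-x$, $f(x)=x^2/2$ and $\tau_n=n\bmod2$, then
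\[
x_{2k+2}=(1-\alpha_{2k}+\alpha_{2k+1})x_{2k},
\]
which does not tend to zero for $x_0\ne0$ and nonincreasing steps with $\alpha_0<1$.

In this paper, we answer the question for periodic delays and for two models of random delays. Let $p=(p_0,\dots,p_\tau)$ be a probability vector, with $p_k:=0$ for all other $k\in\Z$. We call $p$ \emph{mean-convex} if there are $q_1,\dots,q_\tau\ge0$, not all zero, such that
\begin{equation}\label{mc}
\sum_{j=1}^{\tau}q_j\,(p_{k+j}-2p_k+p_{k-j})\ge0,\qquad k=1,\dots,\tau .
\end{equation}
Our results are as follows.
\begin{enumerate}
\item[(1)] For random delays with law $p$, the convergence theorem of \cite{PNC} extends to all nonexpansive operators, almost surely and for nonincreasing square-summable steps, if and only if $p$ is mean-convex (Theorems \ref{thm:conv} and \ref{thm:div}). In particular, the critical probability of staleness is $1/3$.
\item[(2)] It extends for no nonzero periodic delay sequence (Theorem \ref{thm:div}). Yet reusing each subgradient a uniformly random number of times is always safe, however large the mean of that number is.
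\item[(3)] For $m$ workers, the exact condition is that one vector $q$ serves all their laws. The critical probability becomes $1/(2m+1)$ (Theorem \ref{thm:dist} and Corollary \ref{cor:dist}).
\item[(4)] One can always replace $T$ by the firmly nonexpansive $(I+T)/2$, but the choice of delays still matters. With step $\alpha$ and mean reuse length $s$, coin-flip reuse has an error floor $O(s\alpha)$. The floor $O(s^2\alpha)$ given by \cite[Lemma 3.8]{PNC} is attained by cyclic reuse (Theorem \ref{thm:coin} and Proposition \ref{prop:cyc}).
\end{enumerate}

We know of no earlier convergence theorem for (\ref{fdsm}) with nonzero delays that covers all nonexpansive operators. Several of our tools have precedents. Summing subgradient inequalities over time lags is the idea of Zames--Falb multipliers \cite{ZF,LRP}. Kharitenko and Scherer \cite{KS} used duality to show that a multiplier test is exact, and Goujaud, Taylor and Dieuleveut \cite{GTD} used rotating cycles to defeat the heavy-ball method. Our counterexample must keep a fixed operator while $\alpha_n\to0$, and for this we build a cycle that slowly precesses. The averaging arguments follow \cite{B,KC,M}.

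Section \ref{sec:pre} collects the facts we use. Section \ref{sec:conv} proves convergence and Section \ref{sec:div} proves divergence. Section \ref{sec:dist} treats the distributed method, Section \ref{sec:coin} treats coin-flip reuse, and Section \ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

An operator $T$ is \emph{nonexpansive} if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$, and \emph{firmly nonexpansive} if $2T-I$ is nonexpansive. We write $P_K$ for the metric projection onto a closed convex set $K$. For a convex function $\varphi$, we let $\sg\varphi$ be a fixed selection of $\partial\varphi$ and put
\[
J_\varphi(x,y):=\varphi(x)+\varphi(y)-2\varphi\big(\tfrac{x+y}2\big)\ge0 .
\]
If $\varphi$ is strictly convex, then $J_\varphi(x,y)>0$ for $x\ne y$. The subgradient inequality at the midpoint gives
\begin{equation}\label{mid}
\langle\sg\varphi(x),x-y\rangle\ge\varphi(x)-\varphi(y)+J_\varphi(x,y).
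\end{equation}

\begin{fact}[\cite{BC}]\label{f:basic}
{\rm(1)} On each bounded set, a convex function $\R^d\to\R$ is Lipschitz continuous and has bounded subgradients.
{\rm(2)} If nonexpansive operators $T_1,\dots,T_m$ have a common fixed point, then $\fix(\frac1m\sum_iT_i)=\bigcap_i\fix(T_i)$.
\end{fact}

The next fact is Ville's alternative, a form of the minimax theorem. Vector inequalities are componentwise.

\begin{fact}\label{f:ville}
For a real matrix $A$, either $Aq\ge0$ for some nonzero $q\ge0$, or $A^\top w<0$ for some $w\ge0$.
\end{fact}

The following is the case of zero function values in the extension theorem of Azagra and Mudarra.

\begin{fact}[\cite{AM}]\label{f:ext}
Let $\Gamma\subset\R^d$ and $h:\Gamma\to\R^d$. Suppose that there is $c>0$ with $\langle h(z),z-z'\rangle\ge c\|h(z)-h(z')\|^2$ for all $z,z'\in\Gamma$. Then some convex function on $\R^d$ has a Lipschitz continuous gradient that agrees with $h$ on $\Gamma$.
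\end{fact}

\begin{fact}[{\cite[Chapters II and V]{Z}}]\label{f:trig}
There is a constant $c_0$ such that, for all $M\ge1$ and $t\in\R$,
\[
\Big|\sum_{l=1}^M\frac{\sin lt}{l}\Big|\le c_0,\qquad \sum_{l=1}^M\frac{\cos lt}{l}\ge-c_0 .
\]
\end{fact}

\section{Random Delays and Convergence Results}\label{sec:conv}

Fix an integer $\tau\ge1$. The following assumption is in force in Sections \ref{sec:conv}--\ref{sec:dist}.

\begin{assumption}\label{a:step}
The step sizes $\alpha_n>0$ are deterministic and nonincreasing, with $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$.
\end{assumption}

We consider two models of random delays.

\begin{assumption}\label{a:delay}
One of the following holds.
\begin{enumerate}
\item[\rm(I)] \emph{Independent delays.} The $\tau_n$ are independent with common law $p$ on $\{0,\dots,\tau\}$.
\item[\rm(R)] \emph{Random reuse.} New subgradients are computed at the times $0,\ell_1,\ell_1+\ell_2,\dots$, and $\tau_n$ is the time since the latest one. The $\ell_i$ are independent copies of a variable $\ell\in\{1,\dots,\tau+1\}$ whose support has greatest common divisor $1$. In this case $p_k:=\Pp(\ell>k)/\E\ell$ for $k\ge0$.
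\end{enumerate}
\end{assumption}

Let $A_p$ be the $\tau\times\tau$ matrix with entries $(A_p)_{kj}:=p_{k+j}-2p_k+p_{k-j}$, so that (\ref{mc}) reads $A_pq\ge0$. We call $p$ \emph{strongly mean-convex} if some $q\ge0$ satisfies $(A_pq)_k\ge p_k$ for $k=1,\dots,\tau$.

\begin{remark}\label{rem:ex}
(1) If $p_0\ge2/3$, then $p$ is mean-convex, and strongly so if $p_0>2/3$. This is clear for $p_0=1$. Otherwise take $q_j=p_j$ and keep only the positive term with $j=k$, which gives $(A_pq)_k\ge p_k(3p_0-2)$.

(2) For $\tau=1$, condition (\ref{mc}) is $p_0\ge2p_1$, that is, $p_1\le1/3$.

(3) In model (R), we have $(A_p)_{k1}=(\Pp(\ell=k)-\Pp(\ell=k+1))/\E\ell$. Hence $p$ is mean-convex whenever $\Pp(\ell=k)$ is nonincreasing in $k$. An example is the uniform law on $\{1,\dots,2s-1\}$, which has the same average cost as the cyclic rule of period $s$.
\end{remark}

\begin{lemma}\label{l:supp}
Let $q\ne0$ be nonnegative and satisfy {\rm(\ref{mc})}, and let $r:=\gcd\{j:q_j>0\}$. Then $p_0>0$ and $p$ is supported on $r\Z$.
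\end{lemma}

\begin{proof}
Take a residue class modulo $r$ that meets the support of $p$, and let $k$ be the largest maximizer of $p$ in this class. Then $p_{k+j}-2p_k+p_{k-j}<0$ whenever $q_j>0$. By (\ref{mc}), this forces $k=0$.
\end{proof}

Let $\F_n:=\sigma(\tau_0,\dots,\tau_{n-1})$. In both models, $\{\tau_n\}$ is a finite irreducible aperiodic Markov chain with stationary law $p$. Thus there are $c>0$ and $\theta\in(0,1)$ such that
\begin{equation}\label{mix}
|\Pp(\tau_n=k\mid\F_{n-s})-p_k|\le c\theta^s,\qquad 0\le s\le n .
\end{equation}
Put $\rho_n:=1$ in model (I) and $\rho_n:=\Pp(\tau_n=0\mid\F_n)/p_0$ in model (R). Then
\begin{equation}\label{use}
\Pp(\tau_{n+k}=k\mid\F_n)=\rho_np_k,\qquad k=0,\dots,\tau .
\end{equation}
Indeed, in model (R) the event says that a subgradient is computed at time $n$ and that the next gap exceeds $k$, and $\Pp(\ell>k)=p_k/p_0$.

As in \cite[Section 3.2]{PNC}, we study bounded runs. Let $B$ be a closed ball with center $x^*$ and integer radius. Since $T(B)\subset B$, the nonexpansive operator $P_BT$ agrees with $T$ on $B$ and has fixed-point set $B\cap\fix(T)$. Every bounded run of (\ref{fdsm}) coincides with the run for $P_BT$ for one of these countably many balls. We may therefore assume in the proofs that $T(\R^d)\subset B$.

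Put $y_n:=Tx_n$ and $h_n:=\sg f(y_{n-\tau_n})$. With $G$ a bound for the subgradients on $B$, we have
\begin{equation}\label{orb}
y_{n+1}=T(y_n-\alpha_nh_n)\in B,\qquad \|h_n\|\le G,\qquad h_n\text{ is $\F_{n+1}$-measurable}.
\end{equation}
Nonexpansiveness gives
\begin{equation}\label{pred}
\|y_{n+s}-T^sy_n\|\le sG\alpha_n,\qquad n,s\ge0 .
\end{equation}

We write $a_n\simeq b_n$ if $\sum_n\alpha_n(a_n-b_n)$ converges almost surely. Terms of size $O(\alpha_{n-k})$, with $k$ fixed, are $\simeq0$. By summation by parts, every bounded sequence obeys the \emph{shift rule} $a_{n+1}\simeq a_n$. The next two lemmas use no property of $h_n$ other than (\ref{orb}).

\begin{lemma}\label{l:avg}
Let the random variables $\xi_n$ be uniformly bounded and $\F_{n+\tau+1}$-measurable.
\begin{enumerate}
\item[\rm(1)] If $\E[\xi_n\mid\F_n]=0$, then $\xi_n\simeq0$.
\item[\rm(2)] If $|\E[\xi_n\mid\F_{n-s}]|\le C\theta^s$ for a constant $C$ and all $0\le s\le n$, then $\xi_n\Psi(y_n)\simeq0$ for every Lipschitz function $\Psi:B\to\R$.
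\end{enumerate}
\end{lemma}

\begin{proof}
(1) Along each residue class of $n$ modulo $\tau+1$, the partial sums of $\sum_n\alpha_n\xi_n$ form an $L^2$-bounded martingale.

(2) Put $\xi_{n,s}:=\E[\xi_n\mid\F_{n-s}]$ and $Z_{n,s}:=\Psi(T^sy_{n-s})$. By (1), we have $\xi_n\Psi(y_n)\simeq\xi_{n,0}Z_{n,0}$. Moreover,
\[
\xi_{n,0}Z_{n,0}=\xi_{n,n}Z_{n,n}+\sum_{s<n}\xi_{n,s}(Z_{n,s}-Z_{n,s+1})+\sum_{s<n}(\xi_{n,s}-\xi_{n,s+1})Z_{n,s+1}.
\]
By (\ref{pred}), $|Z_{n,s}-Z_{n,s+1}|=O(\alpha_{n-s-1})$. Hence the first two terms, multiplied by $\alpha_n$, are absolutely summable. For fixed $s$,
\[
M^s_N:=\sum_{s<n\le N}\alpha_n(\xi_{n,s}-\xi_{n,s+1})Z_{n,s+1}
\]
is a martingale in $N$ whose $L^2$ norm is $O(\theta^s)$. So it converges almost surely, and Doob's inequality gives $\E\sum_s\sup_N|M_N^s|<\infty$. By dominated convergence, $\sum_sM^s_N$ converges almost surely as $N\to\infty$.
\end{proof}

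Firm nonexpansiveness would supply a negative term $-\|x_n-Tx_n\|^2$ that absorbs the delay. In its place, we use the fact that $T$ also does not increase the distances $\|y_{n+j}-y_n\|$.

\begin{lemma}\label{l:key}
Suppose that Assumption \ref{a:delay} holds. Let $q\ge0$, $\lambda\in\{0,1\}$ and
\[
v_n:=\lambda(y_n-x^*)+\sum_{j=1}^\tau q_j(2y_n-y_{n+j}-y_{n-j}).
\]
\begin{enumerate}
\item[\rm(1)] The partial sums of $\sum_n\alpha_n\langle h_n,v_n\rangle$ are bounded above.
\item[\rm(2)] Suppose that $(A_pq)_k\ge\lambda p_k$ for $k=1,\dots,\tau$. Then, for every convex $\varphi:\R^d\to\R$, there are random variables $\omega_n\ge0$ such that
\[
\langle\sg\varphi(y_{n-\tau_n}),v_n\rangle\simeq\omega_n+\lambda(\varphi(y_n)-\varphi(x^*))+p_0\sum_{j=1}^\tau q_jJ_\varphi(y_n,y_{n+j}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By (\ref{orb}),
\begin{align}
\|y_{n+1}-x^*\|^2&\le\|y_n-x^*\|^2-2\alpha_n\langle h_n,y_n-x^*\rangle+G^2\alpha_n^2,\label{fej}\\
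\|y_{n+j+1}-y_{n+1}\|^2&\le\|y_{n+j}-y_n\|^2-2\alpha_n\langle h_n,y_n-y_{n+j}\rangle\nonumber\\
&\quad-2\alpha_{n+j}\langle h_{n+j},y_{n+j}-y_n\rangle+4G^2\alpha_n^2.\nonumber
\end{align}
Multiply these inequalities by $\lambda$ and $q_j$, respectively, and sum over $j$ and $n\le N$. Reindexing the terms that contain $h_{n+j}$ changes the sum by a bounded amount and gives the claim.

(2) Put $g_n:=\sg\varphi(y_n)$. The shift rule gives
\[
\langle g_{n-\tau_n},v_n\rangle=\sum_{k=0}^\tau\one_{\{\tau_n=k\}}\langle g_{n-k},v_n\rangle\simeq\sum_{k=0}^\tau\one_{\{\tau_{n+k}=k\}}\langle g_n,v_{n+k}\rangle .
\]
The vector $g_n$ is $\F_n$-measurable. By (\ref{pred}), $v_{n+k}$ is within $O(\alpha_n)$ of a bounded $\F_n$-measurable vector. Hence (\ref{use}) and Lemma \ref{l:avg}(1) yield
\begin{equation}\label{k1}
\langle g_{n-\tau_n},v_n\rangle\simeq\rho_n\Big\langle g_n,\sum_kp_kv_{n+k}\Big\rangle .
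\end{equation}

For $k\ne0$, let $c_k:=\sum_jq_j(p_{k+j}-2p_k+p_{k-j})-\lambda p_k$. The second differences of $p$ sum to zero over $k\in\Z$, so
\[
\sum_kp_kv_{n+k}=\lambda(y_n-x^*)+\sum_{k\ne0}c_k(y_n-y_{n+k}).
\]
We have $c_k\ge0$ by hypothesis when $1\le k\le\tau$, and because $p_k=0$ otherwise. Also $c_{-j}\ge p_0q_j$, and $c_k=0$ outside $[-\tau,2\tau]$. By (\ref{mid}) and the subgradient inequality, the right-hand side of (\ref{k1}) equals $\omega_n+\rho_nX_n$, where $\omega_n\ge0$ and
\[
X_n:=\lambda(\varphi(y_n)-\varphi(x^*))+\sum_{k\ne0}c_k(\varphi(y_n)-\varphi(y_{n+k}))+p_0\sum_jq_jJ_\varphi(y_n,y_{n-j}).
\]

By (\ref{pred}), $X_{n+\tau}=\Psi(y_n)+O(\alpha_n)$ for a Lipschitz function $\Psi$. Lemma \ref{l:avg}(2) applies to $\xi_n=\rho_{n+\tau}-1$ by (\ref{mix}), and gives $\rho_nX_n\simeq X_n$. Finally, the shift rule removes the middle sum in $X_n$ and replaces $J_\varphi(y_n,y_{n-j})$ by $J_\varphi(y_n,y_{n+j})$.
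\end{proof}

\subsection{Convergence of the Function Values}

Without strict convexity, the iterates need not approach $\fix(T)$ even when there is no delay: take $f=0$ and a rotation $T$. For general convex $f$ we therefore consider
\[
\bar y_N:=\frac1{S_N}\sum_{n=0}^N\alpha_ny_n,\qquad S_N:=\sum_{n=0}^N\alpha_n .
\]

\begin{theorem}\label{thm:val}
Let $T$ be nonexpansive and $f$ convex. Suppose that Assumption \ref{a:delay} holds and $p$ is strongly mean-convex. Then, almost surely on the event that $\{x_n\}$ is bounded, there is a finite random $C$ such that, for all $N$,
\[
\max\Big\{f(\bar y_N),\min_{n\le N}f(y_n)\Big\}-f^*\le\frac C{S_N},\qquad\|\bar y_N-T\bar y_N\|^2\le\frac C{S_N}.
\]
In particular, every cluster point of $\{\bar y_N\}$ solves {\rm(\ref{pb})}.
\end{theorem}

\begin{proof}
Lemma \ref{l:key} with $\lambda=1$ and $\varphi=f$ shows that $\sum_{n\le N}\alpha_n(f(y_n)-f^*)$ is bounded above. This gives the first estimate.

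Uniformly in $z\in B$, we have $\|y_{n+1}-Tz\|^2\le\|y_n-z\|^2+O(\alpha_n)$. Multiplying by $\alpha_n\ge\alpha_{n+1}$ and summing gives
\[
\sum_{n\le N}\alpha_n\big(\|y_n-Tz\|^2-\|y_n-z\|^2\big)\le C .
\]
For $z=\bar y_N$, the left-hand side equals $S_N\|\bar y_N-T\bar y_N\|^2$.
\end{proof}

\subsection{Convergence of the Iterates}

The next theorem includes the boundary of the set of mean-convex laws.

\begin{theorem}\label{thm:conv}
Let $T$ be nonexpansive and $f$ strictly convex. Suppose that Assumption \ref{a:delay} holds and $p$ is mean-convex. Then $x_n\to x^*$ almost surely on the event that $\{x_n\}$ is bounded.
\end{theorem}

\begin{proof}
Take $q$ and $r$ as in Lemma \ref{l:supp}. Lemma \ref{l:key} with $\lambda=0$ and $\varphi=f$ shows that, almost surely,
\begin{equation}\label{sumJ}
\sum_n\alpha_nJ_f(y_n,y_{n+j})<\infty\qquad\text{whenever }q_j>0 .
\end{equation}
Almost surely, every $\tau_n$ is also a multiple of $r$. Fix an outcome with both properties.

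\medskip
\textbf{Step 1: the delay becomes harmless.}
Let $q_j>0$, $\delta_n:=\|y_{n+j}-y_n\|$ and $\varepsilon>0$. By compactness, $J_f$ has a positive lower bound on pairs of points of $B$ at distance at least $\varepsilon$. So (\ref{sumJ}) gives $\sum_{n:\,\delta_n\ge\varepsilon}\alpha_n<\infty$, and hence $\delta_n<\varepsilon$ infinitely often.

For large $N$, let $n\le N$ be the last index with $\delta_n<\varepsilon$. Since $\delta_{i+1}\le\delta_i+2G\alpha_i$,
\[
\delta_N\le\varepsilon+2G\alpha_n+2G\sum_{i>n:\,\delta_i\ge\varepsilon}\alpha_i .
\]
As $N\to\infty$ we have $n\to\infty$, so $\limsup_N\delta_N\le\varepsilon$. Thus $\delta_N\to0$.

The integers $k$ for which $y_{n+k}-y_n\to0$ form a group, which therefore contains $r\Z$. In particular, $y_n-y_{n-\tau_n}\to0$. Since
\[
\langle h_n,y_n-x^*\rangle\ge f(y_n)-f^*-2G\|y_n-y_{n-\tau_n}\|,
\]
inequality (\ref{fej}) gives a sequence $\varepsilon_n\to0$ with
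\begin{equation}\label{fej2}
\|y_{n+1}-x^*\|^2\le\|y_n-x^*\|^2-2\alpha_n(f(y_n)-f^*-\varepsilon_n).
\end{equation}

\textbf{Step 2: cluster points.}
Let $z$ be a cluster point of $\{y_n\}$. By Step 1 and (\ref{pred}), $T^rz=z$. The barycenter $\bar z:=\frac1r\sum_{i<r}T^iz$ is the unique minimizer of $x\mapsto\sum_{i<r}\|x-T^iz\|^2$. This function is no larger at $T\bar z$ than at $\bar z$, so $\bar z\in\fix(T)$.

Define $\Phi(y):=\frac1r\sum_{i<r}f(T^iy)-f^*$. Then $\Phi(z)\ge f(\bar z)-f^*\ge0$. By strict convexity, $\Phi(z)=0$ only if $z=\bar z=x^*$.

\medskip
\textbf{Step 3: convergence.}
By (\ref{pred}) and summation by parts, $\sum_n\alpha_n(f(y_n)-f^*-\Phi(y_n))$ converges. So (\ref{fej2}) gives a sequence $e_n\to0$ such that, for all $N\ge n$,
\begin{equation}\label{fej3}
\|y_N-x^*\|^2\le\|y_n-x^*\|^2-2\sum_{i=n}^{N-1}\alpha_i(\Phi(y_i)-\varepsilon_i)+e_n .
\end{equation}
Fix $\varepsilon>0$. By Step 2 and compactness, there is $\eta>0$ such that $\Phi(y_i)-\varepsilon_i\ge\eta$ for all large $i$ with $\|y_i-x^*\|\ge\varepsilon$. Since $\sum_i\alpha_i=\infty$, it follows that $\|y_i-x^*\|<\varepsilon$ infinitely often.

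If $N$ is large and $\|y_N-x^*\|\ge\varepsilon$, let $n-1$ be the last such index before $N$. Then (\ref{fej3}) gives $\|y_N-x^*\|^2\le(\varepsilon+G\alpha_{n-1})^2+e_n$. Hence $y_N\to x^*$, and so $x_{N+1}=y_N-\alpha_Nh_N\to x^*$.
\end{proof}

\section{Divergence Results}\label{sec:div}

Given the step sizes, we call a random or deterministic delay sequence \emph{unsafe} if the following holds. For every $\varepsilon>0$, there are a dimension $d$, a nonexpansive $T:\R^d\to\R^d$ with bounded range, a strongly convex $f$ with Lipschitz continuous gradient, and a point $x_0$ such that
\[
\Pp\big(\dist(x_n,\fix(T))\ge\tfrac12\text{ for all }n\big)\ge1-\varepsilon .
\]
In such an instance every run is bounded and (\ref{pb}) has a unique solution.

Our operator will have the form $T=UP_K$, where $U$ is an isometry of finite order and $K$ is the convex hull of a family of closed curves permuted by $U$. The averaged stale gradient will push the iterates against these curves and slowly along them. We first construct the curves. Below, $\delta_{j0}$ is the Kronecker symbol on $\Z_\nu:=\Z/\nu\Z$.

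\begin{lemma}\label{l:geo}
Let $\nu\ge3$, and let $b:\Z_\nu\to[0,\infty)$ satisfy $b_0=1$ and $b_j+b_{-j}<2$ for $j\ne0$. Then there are a Euclidean space, vectors $u,\zeta$ in it, an orthogonal map $U$ with $U^\nu=I$, and a smooth $2\pi$-periodic group $\{R_t\}$ of orthogonal maps commuting with $U$, with the following properties.
\begin{enumerate}
\item[\rm(1)] The map $(j,t)\mapsto U^jR_tu$ is an embedding of $\Z_\nu\times(\R/2\pi\Z)$. Its image $\Gamma$ has distance at least $4/5$ from $\fix(U)$.
\item[\rm(2)] $\langle\zeta,U^jR_tu\rangle=\delta_{j0}\psi(t)$ for a function $\psi\ge0$.
\item[\rm(3)] Let $K:=\operatorname{conv}\Gamma$, $\dot u:=\frac{d}{dt}R_tu|_{t=0}$ and $F:=\sum_jb_jU^j\zeta$. There is $\eta>0$ such that
\[
\langle F,y-u\rangle\le-\eta\|y-u\|\qquad\text{for all }y\in K\text{ with }y-u\perp\dot u .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put
\[
o_j:=\frac{b_j-b_{-j}}2,\qquad \bar b:=\max_{j\ne0}\frac{b_j+b_{-j}}2<1,\qquad \varepsilon:=\frac{1-\bar b}7,\qquad \kappa:=1+\sum_j|o_j| .
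\]
Choose $M$ so large that $H:=\sum_{l=1}^M1/l\ge c_0(1+\kappa)/\varepsilon$, and let
\[
C(t):=\frac1H\sum_{l=1}^M\frac{\cos lt}l,\qquad D(t):=\frac1H\sum_{l=1}^M\frac{\sin lt}l,\qquad\psi:=\varepsilon+(1-\varepsilon)C+\kappa D .
\]
Then $|C|\le1=C(0)$. Fact \ref{f:trig} gives $\psi\ge0$ and $\psi-C\le3\varepsilon$.

Let $S$ be the cyclic shift $Se_j=e_{j+1}$ on $\mathbb C^\nu$. The circulant matrix $Q$ with entries $Q_{a,a+j}:=\kappa\delta_{j0}+\ii o_j$ is Hermitian and strictly diagonally dominant, hence positive definite. Its powers commute with $S$. Thus $v:=Q^{1/2}e_0$ and $v':=Q^{-1/2}e_0$ satisfy
\[
v^*S^jv=\kappa\delta_{j0}+\ii o_j,\qquad (v')^*S^jv=\delta_{j0}.
\]

We work in $\R^\nu\times(\mathbb C^\nu)^M$ with the inner product $\operatorname{Re}x^*y$. Let $U$ act as $S$ on every factor, and let $R_t$ multiply the $l$-th complex factor by $e^{\ii lt}$. Define
\[
u:=\Big(e_0,\Big(\frac{v}{l\sqrt H}\Big)_{l=1}^M\Big),\qquad
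\zeta:=\Big(\varepsilon e_0,\Big(\frac{(1-\varepsilon+\ii\kappa)v'}{\sqrt H}\Big)_{l=1}^M\Big).
\]
The real factor of $U^jR_tu$ is $e_j$, and the first complex factor is $e^{\ii t}S^jv/\sqrt H$. So the map in (1) is an embedding. The distance from $e_j$ to the constant vectors is $\sqrt{1-1/\nu}>4/5$. This proves (1). Direct substitution gives (2), and also
\[
\langle\dot u,U^jR_tu\rangle=\sum_{l=1}^M\frac{\operatorname{Re}\big[-\ii e^{\ii lt}(\kappa\delta_{j0}+\ii o_j)\big]}{lH}=\kappa\delta_{j0}D(t)+o_jC(t).
\]

Since $\langle F,U^jR_tu\rangle=b_j\psi(t)$, we obtain $\langle F-\dot u,R_tu\rangle=\varepsilon+(1-\varepsilon)C(t)$. Hence
\[
\langle F-\dot u,R_tu-u\rangle=-(1-\varepsilon)(1-C(t))\le-\frac{1-\varepsilon}{H}(1-\cos t).
\]
For $j\ne0$, using $0\le b_j<2$, we obtain
\[
\langle F-\dot u,U^jR_tu-u\rangle=\frac{b_j+b_{-j}}2C(t)+b_j(\psi(t)-C(t))-1\le\bar b+6\varepsilon-1=-\varepsilon .
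\]

Let $\Pi$ be the orthogonal projection onto $\dot u^\perp$. By Taylor's formula, $\|\Pi(R_tu-u)\|=O(t^2)$ for $|t|\le\pi$. So, for some $\eta>0$,
\[
\langle F-\dot u,y-u\rangle+\eta\|\Pi(y-u)\|\le0\qquad\text{for all }y\in\Gamma .
\]
The left-hand side is convex in $y$, so the inequality holds on $K$. For $y-u\perp\dot u$, it is (3).
\end{proof}

\begin{proposition}\label{p:trap}
Let $w:\Z\times\Z\to[0,\infty)$ be periodic in its first argument, with $w(n,k)=0$ unless $1\le k\le\tau$. For delays $\tau_n\in\{0,\dots,\tau\}$, put
\[
\beta_{n,j}:=w(n-\tau_n,\,j+\tau_n),\qquad |j|\le\tau .
\]
Suppose that there are constants $b_j\ge0$ such that $\beta_{n,j}\simeq b_j$ for $|j|\le\tau$, and $b_j+b_{-j}<2b_0$ for $1\le j\le\tau$. Then the delay sequence is unsafe.
\end{proposition}

\begin{proof}
Scale $w$ so that $b_0=1$. Let $\nu>2\tau$ be a multiple of the period of $w$. Extend $b$ by zero to $\Z_\nu$ and apply Lemma \ref{l:geo}.

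\medskip
\textbf{Step 1: the instance.}
Fix $\mu>0$ with $2\mu\|u\|\le\eta/4$, and define a Lipschitz map $h$ on $\Gamma$ by
\[
h(U^nR_tu):=U^nR_t\Big(\mu u-\sum_{k=1}^\tau w(n,k)U^k\zeta\Big).
\]
All points of $\Gamma$ have the same norm. For $1\le k\le\tau$, Lemma \ref{l:geo}(2) gives $\langle U^k\zeta,u\rangle=0$ and $\langle U^k\zeta,z\rangle\ge0$ for $z\in\Gamma$. Therefore
\[
\langle h(z),z-z'\rangle\ge\frac\mu2\|z-z'\|^2,\qquad z,z'\in\Gamma .
\]
Since $h$ is Lipschitz, Fact \ref{f:ext} gives a convex $f_0$ with Lipschitz gradient and $\nabla f_0=h$ on $\Gamma$. Put $f_1:=f_0+\frac\mu2\|\cdot\|^2$. Let $L$ be a Lipschitz constant of $\nabla f_1$, and let $G:=\max_K\|\nabla f_1\|$. We take
\[
T:=UP_K,\qquad f:=\sigma f_1,\qquad x_0:=U^{-1}u,
\]
where $\sigma>0$ will be small. Since $UK=K$, we have $\fix(T)=K\cap\fix(U)$.

Let $\Gamma_0:=\{R_tu:t\in\R\}$. By the tubular neighborhood theorem, we can fix $r\in(0,1/5]$ with $2Lr\le\eta/4$ such that the nearest point $R_{t(z)}u$ of $\Gamma_0$ to $z$ is unique and smooth in $z$ near the tube $\{z:\dist(z,\Gamma_0)\le r\}$. The functions
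\[
Z_j(z):=\langle R_{t(z)}U^j\zeta,\;z-R_{t(z)}u\rangle
\]
are then bounded and Lipschitz on this tube. Put $\gamma_n:=\sigma\alpha_n$, and require $\tau G\gamma_0\le r/4$.

\medskip
\textbf{Step 2: one iteration.}
Let $y_n:=Tx_n$, $z_n:=U^{-n}y_n\in K$ and $d_n:=\dist(z_n,\Gamma_0)$. As $P_K$ commutes with $U$, we have $z_0=u$ and
\[
z_{n+1}=P_K(z_n+\gamma_nF_n),\qquad F_n:=-U^{-n}\nabla f_1(y_{n-\tau_n}).
\]
In particular, $\|z_{n+1}-z_n\|\le G\gamma_n$.

Suppose that $n\ge\tau$ and $d_n\le r$, and put $t:=t(z_n)$. Then $y_{n-\tau_n}$ is within $2r$ of $U^{n-\tau_n}R_tu$. By the definition of $h$,
\begin{equation}\label{force}
\Big\|F_n-R_t\sum_{|j|\le\tau}\beta_{n,j}U^j\zeta\Big\|\le2\mu\|u\|+2Lr\le\frac\eta2 .
\end{equation}
The point $R_{-t}z_n$ lies in $K$, and $R_{-t}z_n-u\perp\dot u$ because $R_tu$ is nearest to $z_n$. So Lemma \ref{l:geo}(3) gives $\langle R_tF,z_n-R_tu\rangle\le-\eta d_n$. Since $d_{n+1}\le\|z_n+\gamma_nF_n-R_tu\|$, we conclude that
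\begin{equation}\label{drift}
d_{n+1}^2\le d_n^2-\eta\gamma_nd_n+2\gamma_n\sum_{|j|\le\tau}(\beta_{n,j}-b_j)Z_j(z_n)+G^2\gamma_n^2 .
\end{equation}

\textbf{Step 3: the iterates stay in the tube.}
By hypothesis, there is a constant $W$, independent of $\sigma$, such that with probability at least $1-\varepsilon$,
\[
\Big|\sum_{i=n}^{n'}\alpha_i(\beta_{i,j}-b_j)\Big|\le W\qquad\text{for all }n\le n'\text{ and }|j|\le\tau .
\]
On this event, suppose that $N$ is the first index with $d_N>r$. Let $n-1$ be the last earlier index with $d_{n-1}\le r/2$. Then $\tau<n<N$, $d_n\le3r/4$, and $r/2<d_i\le r$ for $n\le i<N$.

Put $\Sigma:=\sum_{i=n}^{N-1}\gamma_i$. The total variation of $Z_j(z_i)$ over these indices is $O(\Sigma)$. Summing (\ref{drift}) and using summation by parts, we get
\[
\frac7{16}r^2\le d_N^2-d_n^2\le-\frac{\eta r}2\Sigma+C'\sigma W(1+\Sigma)+\sigma\alpha_0G^2\Sigma,
\]
where $C'$ does not depend on $\sigma$, $n$, $N$ or the outcome. For sufficiently small $\sigma$, this is false for every $\Sigma\ge0$.

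Hence $d_n\le r$ for all $n$. Every $x_n$ is then within $r+G\gamma_0\le1/4$ of $\Gamma$, and Lemma \ref{l:geo}(1) gives $\dist(x_n,\fix(T))\ge1/2$.
\end{proof}

\begin{theorem}\label{thm:div}
The delay sequence is unsafe in each of the following cases:
\begin{enumerate}
\item[\rm(1)] Assumption \ref{a:delay} holds and $p$ is not mean-convex;
\item[\rm(2)] $\{\tau_n\}$ is deterministic, periodic and not identically zero.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) By Fact \ref{f:ville}, there is $(w_1,\dots,w_\tau)\ge0$ with $A_p^\top w<0$. Take $w(n,k):=w_k$ and $b_j:=\sum_kw_kp_{k-j}$. Then $b_j+b_{-j}-2b_0=(A_p^\top w)_j<0$ for $1\le j\le\tau$. By (\ref{mix}) and Lemma \ref{l:avg}(2) with $\Psi=1$, we have $\one_{\{\tau_n=k\}}\simeq p_k$. Hence $\beta_{n,j}\simeq b_j$, and Proposition \ref{p:trap} applies.

(2) Let $N_0$ be a period, and choose $n_0$ with $\tau_{n_0}=k_0:=\max_n\tau_n\ge1$. Put $w(n,k):=1$ if $k=k_0$ and $n\equiv n_0-k_0\pmod{N_0}$, and $w(n,k):=0$ otherwise. Then $\beta_{n,j}=1$ exactly when $\tau_n=k_0-j$ and $n\equiv n_0-j\pmod{N_0}$.

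The means $b_j$ of $\beta_{n,j}$ over a period therefore satisfy $b_0=1/N_0$, and $b_j\le1/N_0$, $b_{-j}=0$ for $j\ge1$. Dirichlet's test gives $\beta_{n,j}\simeq b_j$, so Proposition \ref{p:trap} applies again.
\end{proof}

Theorems \ref{thm:conv} and \ref{thm:div}, with Remark \ref{rem:ex}, give the exact criterion.

\begin{corollary}\label{cor:iff}
Under Assumption \ref{a:delay}, bounded runs of the FDSM converge almost surely to $x^*$, for all dimensions, initial points, nonexpansive $T$ and strictly convex $f$, if and only if $p$ is mean-convex. This holds whenever $1-p_0\le1/3$. For $\tau=1$, it fails whenever $1-p_0>1/3$.
\end{corollary}

\section{Distributed Version}\label{sec:dist}

We now minimize $\sum_{i=1}^mf_i$ over $\bigcap_{i=1}^m\fix(T_i)$, and again assume that a solution $x^*$ exists. The distributed method of \cite{PNC} is
\begin{equation}\label{dfdsm}
x_{n+1}=\frac1m\sum_{i=1}^m\Big(T_ix_n-\alpha_n\sg f_i(T_ix_{n-\tau_n^i})\Big).
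\end{equation}

\begin{theorem}\label{thm:dist}
Suppose that the $m$ delay sequences are independent and that each satisfies Assumption \ref{a:delay}, with laws $p^1,\dots,p^m$.
\begin{enumerate}
\item[\rm(1)] Suppose that one nonzero $q\ge0$ satisfies $A_{p^i}q\ge0$ for all $i$. If every $T_i$ is nonexpansive and every $f_i$ is strictly convex, then $x_n\to x^*$ almost surely on the event that $\{x_n\}$ is bounded.
\item[\rm(2)] Suppose that there is no such $q$, and let $\varepsilon>0$. Then there is an instance with smooth strongly convex $f_i$ and a common nonexpansive operator $T_i=T$ of bounded range in which, with probability at least $1-\varepsilon$, $\dist(x_n,\fix(T))\ge1/2$ for all $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) For $\mathbf z=(z_1,\dots,z_m)\in(\R^d)^m$ with mean $\bar z$, put
\[
\mathbf T\mathbf z:=(T_1\bar z,\dots,T_m\bar z),\qquad\varphi_i(\mathbf z):=f_i(z_i).
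\]
The operator $\mathbf T$ is nonexpansive and $\varphi:=\sum_i\varphi_i$ is strictly convex. By Fact \ref{f:basic}(2), the minimizer of $\varphi$ over $\fix(\mathbf T)$ is $(x^*,\dots,x^*)$. The points $\mathbf y_n:=(T_1x_n,\dots,T_mx_n)$ satisfy
\[
\mathbf y_{n+1}=\mathbf T(\mathbf y_n-\alpha_n\mathbf h_n),\qquad\mathbf h_n:=\sum_i\sg\varphi_i(\mathbf y_{n-\tau_n^i}).
\]
After the same reduction to a ball, this is (\ref{orb}) for the joint filtration. By independence, (\ref{mix}) and (\ref{use}) hold for each worker in that filtration.

Apply Lemma \ref{l:key}(1) to $\mathbf h_n$ and Lemma \ref{l:key}(2) to each pair $(\varphi_i,\tau^i_n)$, all with $\lambda=0$ and the common $q$. Since every $p_0^i>0$ and $J_\varphi=\sum_iJ_{\varphi_i}$, we obtain (\ref{sumJ}) for $\varphi$. By Lemma \ref{l:supp}, all delays are multiples of the same $r$.

Step 1 of Theorem \ref{thm:conv} now gives $\mathbf y_n-\mathbf y_{n-\tau_n^i}\to0$ for each $i$. Adding the $m$ subgradient inequalities gives (\ref{fej2}) for $\varphi$. Steps 2 and 3 do not involve the delays. Hence $T_ix_n\to x^*$ for each $i$, and $x_n\to x^*$ by (\ref{dfdsm}).

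(2) Fact \ref{f:ville}, applied to the stacked matrices, gives $w^1,\dots,w^m\ge0$ with $\sum_iA_{p^i}^\top w^i<0$. Extend each $w^i$ by zero and put
\[
b_j:=\frac1m\sum_{i,k}w_k^ip^i_{k-j},\qquad\beta_{n,j}:=\frac1m\sum_iw^i_{j+\tau_n^i}.
\]
As before, $b_j+b_{-j}<2b_0$ for $1\le j\le\tau$, and $\beta_{n,j}\simeq b_j$. Scale so that $b_0=1$ and apply Lemma \ref{l:geo} once, to this $b$.

Construct each $f_i$ from $w^i$ as in Step 1 of Proposition \ref{p:trap}, with common constants $\mu,L,G,\sigma$, and take $T_i=UP_K$. The vector $F_n$ is now the average of the workers' contributions. Averaging their estimates gives (\ref{force}), and the rest of that proof is unchanged.
\end{proof}

\begin{corollary}\label{cor:dist}
Case {\rm(1)} of Theorem \ref{thm:dist} holds whenever $1-p_0^i\le1/(2m+1)$ for all $i$. No larger constant has this property for all delay bounds $\tau$.
\end{corollary}

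\begin{proof}
Let $a:=\max_i(1-p_0^i)$; the case $a=0$ is trivial. With $q_j:=\sum_ip_j^i$, we have
\[
(A_{p^i}q)_k\ge q_kp_0^i-2p_k^i\sum_jq_j\ge p_k^i\,(1-(2m+1)a).
\]
This proves the first assertion.

For the second, let $\tau=m$, and give worker $i$ independent delays equal to $i$ with probability $a$ and to $0$ otherwise. Then $(A_{p^i}q)_i=(1-a)q_i-2a\sum_jq_j$. These numbers add up to $(1-(2m+1)a)\sum_jq_j$, which is negative for nonzero $q\ge0$ if $a>1/(2m+1)$.
\end{proof}

In particular, workers whose delays are safe separately can be unsafe together.

\section{Coin-Flip Reuse}\label{sec:coin}

The geometric law has unbounded support, but it is a convex sequence. For it, the idea of Lemma \ref{l:key} gives an explicit bound with no boundedness assumption on the iterates.

Let $s\ge1$, $\alpha_n\equiv\alpha>0$ and $y_n:=Tx_n$. Put $h_0:=\sg f(y_0)$. For $n\ge1$, independently of the past, let $h_n:=\sg f(y_n)$ with probability $1/s$ and $h_n:=h_{n-1}$ otherwise. The iteration $x_{n+1}=y_n-\alpha h_n$ is the FDSM with mean reuse length $s$. Replacing a loop by a coin flip is a device known from variance reduction \cite{KHR}.

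\begin{theorem}\label{thm:coin}
Let $T$ be nonexpansive and let $f$ be convex and $G$-Lipschitz. Let $R\ge\|x_0-x^*\|$ and $\Delta:=\|x_0-Tx_0\|$. Then, for all $N\ge1$,
\[
\frac1N\sum_{n<N}\E f(y_n)-f^*\le\frac{R^2+s(s-1)(\Delta+\alpha G)^2}{2\alpha N}+\frac{4s-3}2\,\alpha G^2 .
\]
\end{theorem}

\begin{proof}
Put
\[
\phi_n:=\E f(y_n)-f^*,\qquad a_n:=\E\langle h_n,y_n-x^*\rangle,\qquad D_n:=\E\|y_n-y_{n-1}\|^2 .
\]
For $n\ge1$, averaging over the $n$-th coin gives
\begin{align*}
sa_n&\ge\phi_n+(s-1)\big(a_{n-1}+\E\langle h_{n-1},y_n-y_{n-1}\rangle\big),\\
D_{n+1}&\le D_n-\frac{2\alpha}s\E\langle\sg f(y_n)-h_{n-1},y_n-y_{n-1}\rangle+\frac{4\alpha^2G^2}s .
\end{align*}
Also $\E\langle\sg f(y_n),y_n-y_{n-1}\rangle\ge\phi_n-\phi_{n-1}$. Hence $e_n:=a_n-\phi_n$ satisfies $e_0\ge0$ and
\[
se_n-(s-1)e_{n-1}\ge(s-1)\Big(\frac s{2\alpha}(D_{n+1}-D_n)-2\alpha G^2\Big).
\]

Let $E_k:=\sum_{n<k}e_n$ and $\Lambda:=(s-1)\big(\frac s{2\alpha}D_1+2N\alpha G^2\big)$. Summation gives $sE_k-(s-1)E_{k-1}\ge-\Lambda$ for $1\le k\le N$. Since $E_0=0$, induction gives $E_N\ge-\Lambda$. Together with (\ref{fej}), this yields
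\[
\sum_{n<N}\phi_n\le\sum_{n<N}a_n+\Lambda\le\frac{R^2}{2\alpha}+\frac{N\alpha G^2}2+\Lambda .
\]
It remains to note that $D_1\le\|x_1-x_0\|^2\le(\Delta+\alpha G)^2$.
\end{proof}

\begin{remark}
One can arrange $\Delta\le R/s$ by $\lceil2s\rceil$ preliminary Halpern steps \cite{L}, which need no subgradient and stay within distance $R$ of $x^*$. For $N\ge s$ and $\alpha=R/(G\sqrt{sN})$, the bound is then at most $\frac92GR\sqrt{s/N}$. This is the usual subgradient rate in terms of the roughly $N/s$ subgradients computed.
\end{remark}

Cyclic reuse does not obey such a bound, even in the setting of \cite{PNC}.

\begin{proposition}\label{prop:cyc}
Let $s\ge5$ be an integer, $\tau_n=n\bmod s$, $\alpha_n\equiv\alpha$ and $f=G\|\cdot\|$ on $\R^2$. There are a firmly nonexpansive $T$ and a point $x_0$ such that $f(y_n)-f^*\ge(s^2/105-s)\,\alpha G^2$ for all $n$.
\end{proposition}

\begin{proof}
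Identify $\R^2$ with $\mathbb C$. Let $\vartheta:=3\pi/(2s)$, $\lambda:=e^{\ii\vartheta}\cos\vartheta$, $\gamma:=\cos^s\vartheta$ and $Tx:=\lambda x$. Then $2T-I$ is a rotation and $f^*=0$. Since $\lambda^{-1}=1-\ii\tan\vartheta$ and $\lambda^{-s}=\ii/\gamma$, we have $\sum_{j<s}\lambda^{-j}=-(1/\gamma+\ii)/\tan\vartheta$. Thus, if $y_{ks}\ne0$,
\[
|y_{(k+1)s}|=\gamma\,\Big||y_{ks}|-\alpha G\sum_{j<s}\lambda^{-j}\Big|\ge\gamma|y_{ks}|+\frac{\alpha G}{\tan\vartheta}.
\]
Choose $x_0$ with $|y_0|=r_*:=\alpha G/((1-\gamma)\tan\vartheta)$. Then $|y_{ks}|\ge r_*$ for all $k$. As $|y_{n+1}|\le|y_n|+\alpha G$, it follows that $|y_n|\ge r_*-s\alpha G$ for all $n$. Finally, $1-\gamma\le s\vartheta^2/2$ and $\tan\vartheta\le2\vartheta$ give $r_*\ge8s^2\alpha G/(27\pi^3)\ge s^2\alpha G/105$.
\end{proof}

\section{Conclusions}\label{sec:end}

We determined which periodic, independent and random-reuse delays the FDSM tolerates on the class of all nonexpansive operators. Nonzero periodic delays are never tolerated, and the random ones are tolerated exactly when their law is mean-convex. The same criterion, with a common weight vector, governs the distributed method. Randomizing the reuse length also improves the error floor for firmly nonexpansive operators from quadratic to linear.

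Two questions remain open. The dimension of our counterexamples grows as $p$ approaches the mean-convex laws, so the threshold in a fixed dimension may be larger. We also do not know whether Theorem \ref{thm:val} holds for laws that are mean-convex but not strongly so.

\end{document}
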